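# Time-Reversal MUSIC in White Gaussian Noise: All-SNR Bounds on the Mean Null Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean null spectrum of Time-Reversal Multiple Signal Classification (TR-MUSIC) at a scatterer has a simple 1st-order expression, derived for high Signal-to-Noise Ratio (SNR). We ask what this expression says at finite SNR. The setting is a single-frequency multistatic data matrix of known rank, smaller than both array sizes, in i.i.d. circular complex Gaussian noise. For the mode that uses the larger array, the 1st-order mean is an upper bound at every SNR. For the mode that uses the smaller array, it is exceeded at all sufficiently high SNRs, but never by a factor greater than the square root of the ratio of the two noise-subspace dimensions. For arrays of equal size, it is an upper bound whose relative error decays exponentially in the SNR. For the larger array, the large-array formula of random matrix theory is also shown to be an upper bound at every finite size. The proofs combine an exact mixture representation of the mean with a monotonicity property of last-passage percolation.

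*Notation.* $(\cdot)^T$, $(\cdot)^\dagger$, $(\cdot)^*$ and $(\cdot)^-$ denote transpose, adjoint, conjugate and pseudo-inverse; $e_r$ is the $r$th coordinate vector and $\mathbf 1$ the all-ones vector; $\Delta(x)\triangleq\prod_{i<j}(x_i-x_j)$; $\psi$ is the digamma function; $C$ is a constant that depends only on the array sizes and may change from line to line.

## I. Introduction

Computational Time-Reversal (TR) imaging locates scatterers from the Multistatic Data Matrix (MDM), which collects the responses of all Transmit-Receive (Tx-Rx) pairs. TR-MUSIC [2], [3] projects the Green vector of a probed point onto a noise subspace of the MDM. The energy of this projection, the null spectrum, vanishes at the scatterers when there is no noise. In noise, its value there measures the depth of the nulls.

Ciuonzo and Salvo Rossi [1] showed that this value is approximately a scaled chi-square variable at high SNR, and deduced its mean for the Rx, Tx and generalized variants. Like the localization analysis in [4], their argument rests on a 1st-order perturbation of the Singular Value Decomposition (SVD). It needs *every* signal singular value to dominate the noise, so a single faint scatterer invalidates it for all the others. It is then natural to ask whether their mean says anything at finite SNR, and on which side it errs.

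The literature on singular subspaces does not settle this. All-order series for the noise projector converge for a fixed, sufficiently small noise realization [5]. Random matrix theory gives limits for infinitely large arrays [6], [7], while the rate-optimal bounds of [8] contain unspecified constants. The closest result is due to Xia [9, Remark 3]. For real Gaussian noise, and signal singular values above a large multiple of the noise norm, he approximates the total mean subspace error by an explicit rational function. The remainder is polynomial in the inverse SNR. He also observes that this function reduces to its 1st-order term for square matrices.

In this letter we answer the question for i.i.d. circular complex Gaussian noise and any known rank smaller than both array sizes. The answer depends on which array is larger.

- For the larger array, Xia's rational function is an upper bound along each singular direction, with no remainder and no SNR condition. Consequently the mean of [1] is an upper bound as well (Theorem 1).
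- For the smaller array, the mean of [1] becomes an upper bound after multiplication by an explicit factor, which is optimal for large arrays (Theorem 1).
- For equal arrays, all higher-order corrections to the mean vanish, and the error is exponentially small. For unequal arrays, the next correction is nonzero and has opposite signs in the two modes (Theorem 2).

The method was suggested in part by a result of O'Donnell and Wright [10, Thm. 1.13] on random words, where an asymptotic correction is an upper bound because it is approached monotonically.

Sec. II gives the model and the known results we use. Sec. III contains the analysis, Sec. IV two examples, and Sec. V the conclusions. Two lemmas are proved in the Appendices.

## II. System Model

There are $M\ge1$ point scatterers at $x_1,\dots,x_M$, probed by $N_T$ transmitters and $N_R$ receivers. As in [1], the measured MDM is
$$K_n=K+W,\qquad K=G_{\rm r}\,T\,G_{\rm t}^T\in\mathbb C^{N_R\times N_T},\tag{1}$$
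where $W$ has i.i.d. $\mathcal N_{\mathbb C}(0,\sigma_w^2)$ entries. The columns of $G_{\rm r}$ and $G_{\rm t}$ are the Green vectors $g_{\rm r}(x_k)$ and $g_{\rm t}(x_k)$. The scattering matrix $T$ may follow the Born or the Foldy-Lax model, since we only assume
$$\operatorname{rank}K=M<\min\{N_T,N_R\}.$$

We abbreviate
$$m\triangleq N_R,\qquad n\triangleq N_T,\qquad p\triangleq m-M,\qquad q\triangleq n-M.$$
Thus $p$ and $q$ are the degrees of freedom $N_{\rm Rdof}$ and $N_{\rm Tdof}$ of [1]. Let $K=\sum_{i\le M}d_iu_iv_i^\dagger$ be an SVD with $d_1\ge\dots\ge d_M>0$, and put $\rho_i\triangleq d_i^2/\sigma_w^2$. The SNR is $\sum_i\rho_i/(mn)$.

### A. TR-MUSIC Spatial Spectrum

Let $\widetilde P$ project onto the orthogonal complement of the $M$ leading left singular vectors of $K_n$, and set
$$\mathcal P(g)\triangleq g^\dagger\widetilde Pg .$$
The Rx null spectrum is $\mathcal P_{\rm r}(x)=\mathcal P(\bar g_{\rm r}(x))$, where the bar denotes normalization to unit length. The Tx null spectrum $\mathcal P_{\rm t}$ is the same construction applied to $K_n^\dagger$ and $\bar g_{\rm t}^*(x)$. The generalized spectrum is $\mathcal P_{\rm tr}=\mathcal P_{\rm r}+\mathcal P_{\rm t}$.

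It therefore suffices to study $\mathcal P(g)$ for a **unit vector $g$ in the range of $K$**, and we assume this throughout. Define
$$\beta_i\triangleq|u_i^\dagger g|^2,\qquad \eta\triangleq\sigma_w^2\|K^-g\|^2=\sum_i\beta_i/\rho_i .$$
The high-SNR mean found in [1] is
$$\mathbb E\{\mathcal P(g)\}\approx p\,\eta .\tag{2}$$

### B. Review of Results on Schur Functions and Last Passage

For a partition $\kappa$, let $|\kappa|$ be its size, $s_\kappa$ its Schur polynomial, and $h_\kappa$ the product of its hook lengths. For a matrix argument, $s_\kappa$ is evaluated at the eigenvalues. Let $\gamma$ be the standard complex Gaussian measure on $n\times m$ matrices $Z$, and put $N\triangleq\min\{m,n\}$.

**(R1)** [11] Under $\gamma$, the nonzero eigenvalues $\lambda_1>\dots>\lambda_N$ of $Z^\dagger Z$ have density proportional to $\Delta(\lambda)^2\prod_i\lambda_i^{|m-n|}e^{-\lambda_i}$.

**(R2)** [12], [13] Let $\mathcal F$ be the space of entire functions in $L^2(\gamma)$. The group $U(m)\times U(n)$ acts on it by the substitution $Z\mapsto V^\dagger ZU$. There is an orthogonal decomposition $\mathcal F=\bigoplus_\kappa\mathcal F_\kappa$ over partitions with at most $N$ parts.

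The space $\mathcal F_\kappa$ consists of homogeneous polynomials of degree $|\kappa|$. It is the tensor product of the irreducible $U(m)$-module $V_\kappa$ and the dual of the corresponding $U(n)$-module. Its reproducing kernel is $s_\kappa(ZY^\dagger)/h_\kappa$, and these kernels sum to $\exp\operatorname{Tr}(ZY^\dagger)$.

Moreover, $V_\kappa\otimes\mathbb C^m=\bigoplus_rV_{\kappa+e_r}$, over those $r\le m$ for which $\kappa+e_r$ is a partition. Every weight of $V_\kappa$ is dominated by $\kappa$. The quadratic Casimir acts on $V_\kappa$ as $\sum_i\kappa_i(\kappa_i+m+1-2i)$.

**(R3)** [14], [15] Consider a nonnegative array $w_{js}$ with rows $1\le j\le N$ and columns $0\le s\le L$, where $L+1\ge N$. A system of $\ell$ disjoint paths is a family of integers $\pi_i(s)$, $1\le i\le\ell$, $0\le s\le L+1$, with
$$\pi_i(0)=i,\quad \pi_i(L+1)=N-\ell+i,\quad \pi_i(s)\le\pi_i(s+1),\quad \pi_i(s+1)<\pi_{i+1}(s).\tag{3}$$
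In column $s$, path $i$ covers rows $\pi_i(s),\dots,\pi_i(s+1)$. Let $G_\ell(w)$ be the largest total weight covered by such a system, and $G_0=0$.

Suppose that the entries are independent and geometric, with $\Pr\{w_{js}=l\}\propto(x_jy_s)^l$ for $l\ge0$. Then $\nu=(G_i-G_{i-1})_{i\le N}$ is a partition, with probability proportional to $s_\nu(x)s_\nu(y)$.

## III. Null-Spectrum Analysis

### A. An Exact Mixture Representation

First, we separate the dependence on the scene from the dependence on the array sizes. Call a pair $(\kappa,r)$ *admissible* if $\kappa$ and $\kappa+e_r$ are both partitions with at most $M$ parts. To such a pair we attach the positive integer
$$b\triangleq\kappa_r+M-r+1,$$
which will act as a randomized SNR.

Let $f(\lambda)$ be the sum of the logarithms of the $M$ largest entries of $\lambda$. With $\lambda$ distributed as in (R1), define
$$\varphi_{m,n}(\kappa)\triangleq\frac{\mathbb E\{f(\lambda)s_\kappa(\lambda)\}}{\mathbb E\{s_\kappa(\lambda)\}},\qquad c(\kappa,r)\triangleq1-(b+q)\big[\varphi_{m,n}(\kappa+e_r)-\varphi_{m,n}(\kappa)\big].\tag{4}$$
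These numbers do not depend on $K$, $g$ or $\sigma_w$.

**Lemma 1.** *We have $0\le c(\kappa,r)\le1$. For each $K$, $g$ and $\sigma_w$ there is a random admissible pair $(\kappa,r)$ such that*
$$\mathbb E\{\mathcal P(g)\}=\mathbb E\{c(\kappa,r)\},\tag{5}$$
$$\mathbb E\{b\}=M+\sum_i\beta_i\rho_i,\qquad \eta\Pr\{\kappa_M\ge1\}\le\mathbb E\{1/b\}\le\eta,\tag{6}$$
$$\Pr\{\kappa\}=e^{-\sum_i\rho_i}\,s_\kappa(\rho)/h_\kappa .\tag{7}$$

Secondly, we compare $c(\kappa,r)$ with the rational function
$$F(x)\triangleq\frac{p\,(x+q)}{x\,(x+p)}=\frac qx+\frac{p-q}{x+p}=\frac px+\frac{p(q-p)}{x(x+p)},\tag{8}$$
which is the one appearing in [9].

**Lemma 2.** *For every admissible pair,*
$$0\le F(b)-c(\kappa,r)\le C(1+|\kappa|)^C\,2^{-\kappa_M}.\tag{9}$$

The lemmas are proved in Appendices A and B. The main point is the left inequality in (9), which holds however small $b$ is.

Thirdly, the law of $K_n$ is invariant under $K_n\mapsto(I-2u_iu_i^\dagger)K_n(I-2v_iv_i^\dagger)$. Hence $\mathbb E\{\widetilde P\}$ commutes with each $u_iu_i^\dagger$, and
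$$\mathbb E\{\mathcal P(g)\}=\sum_i\beta_i\,\mathbb E\{\mathcal P(u_i)\}.\tag{10}$$

### B. Bounds at Every SNR

**Theorem 1.** *In the model of Sec. II, the following hold for every $\sigma_w>0$.*

*(a) If $N_R\ge N_T$, then*
$$\mathbb E\{\mathcal P(g)\}\le\sum_i\beta_i\min\{1,F(\rho_i)\}\le p\eta\,\frac{1+q\eta}{1+p\eta}\le p\eta .\tag{11}$$

*(b) If $N_R<N_T$, then*
$$\mathbb E\{\mathcal P(g)\}\le\min\Big\{\sqrt{pq}\;\eta,\ \ \sum_i\beta_i\frac{p\rho_i+qm}{\rho_i(\rho_i+m)}\Big\}.\tag{12}$$

*Proof.* (a) For $p\ge q$, the map
$$y\mapsto F(1/y)=qy+\frac{(p-q)y}{1+py}$$
is increasing and concave. Apply Lemma 1 with $g=u_i$, so that $\mathbb E\{1/b\}\le1/\rho_i$. Lemma 2 and Jensen's inequality give
$$\mathbb E\{\mathcal P(u_i)\}\le\mathbb E\{F(b)\}\le F(\rho_i).$$
Together with (10) and $\mathcal P\le1$, this proves the first inequality. Jensen's inequality with weights $\beta_i$ gives $\sum_i\beta_iF(\rho_i)\le F(1/\eta)$, which proves the second. The third follows from $q\le p$.

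(b) For $p<q$, the function $xF(x)$ is decreasing, and it equals $\sqrt{pq}$ at $x=\sqrt{pq}$. Therefore
$$b\,c(\kappa,r)\le\min\{b,\,bF(b)\}\le\sqrt{pq},$$
and the first bound follows from (5) and (6). For $g=u_i$, (6), (8) and the convexity of $1/(b+p)$ give
$$\mathbb E\{F(b)\}\le\frac q{\rho_i}-\frac{q-p}{\rho_i+M+p}=\frac{p\rho_i+qm}{\rho_i(\rho_i+m)}.$$
The second bound follows from (10). ∎

Summing (11) over $g=u_1,\dots,u_M$ bounds the principal angles $\Theta$ between the true and estimated left signal subspaces:
$$\mathbb E\{\|\sin\Theta\|_F^2\}\le\sum_iF(\rho_i)\qquad(N_R\ge N_T).$$
In the real model of [9], the right side is an approximation. It is valid when $\rho_M$ exceeds a large multiple of $m$, and its error is $O(M^2m\rho_M^{-2}+M^2m^{5/2}\rho_M^{-3})$.

The bounds are tight for large arrays. Fix $M$, and let $m,n\to\infty$ with $m/n$ tending to a positive finite limit. Keep the ratios $\rho_i/n$ fixed, distinct and larger than $\lim\sqrt{m/n}$. By [6, Sec. 3.1],
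$$\mathcal P(u_i)-\frac{m(\rho_i+n)}{\rho_i(\rho_i+m)}\to0$$
almost surely, and hence in mean. So the sums in (11) and (12) are attained in this limit. Taking $M=1$ and letting $\rho_1/\sqrt{mn}$ decrease to $1$ shows that the coefficient $\sqrt{pq}$ is asymptotically optimal too.

### C. Accuracy at High SNR

**Theorem 2.** *In the model of Sec. II, let $\varepsilon\triangleq C(1+\sum_i\rho_i)^C\,e^{-\rho_M/2}$, for a suitable $C=C(N_T,N_R)$.*

*(a) If $N_R=N_T$, then for every $\sigma_w>0$,*
$$(1-\varepsilon)\,p\eta\le\mathbb E\{\mathcal P(g)\}\le p\eta .\tag{13}$$

*(b) For any array sizes and fixed $K$ and $g$, as $\sigma_w\to0$,*
$$\mathbb E\{\mathcal P(g)\}=p\eta+p\,(N_T-N_R)\sum_i\frac{\beta_i}{\rho_i^2}+o(\sigma_w^4).\tag{14}$$

*Proof.* Counted with multiplicity, $s_\kappa(\rho)$ has at most $(1+|\kappa|)^{M^2}$ monomials, since a tableau is determined by the number of times each letter occurs in each row. By dominance, each monomial is at most $\prod_i\rho_i^{\kappa_i}$. Also $h_\kappa\ge\prod_i\kappa_i!$. So (7) gives
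$$\Pr\{\kappa\}\le(1+|\kappa|)^{M^2}\prod_i e^{-\rho_i}\frac{\rho_i^{\kappa_i}}{\kappa_i!}.$$
Multiplying the Poisson($\rho_M$) weights by $2^{-\kappa_M}$ gives $e^{-\rho_M/2}$ times the Poisson($\rho_M/2$) weights. It follows that the right side of (9) has mean at most $\varepsilon$, and that
$$\Pr\{\kappa_M\le x\}\le2^x\varepsilon .\tag{15}$$
Using (5), (6), (8) and (15) with $x=0$, we obtain
$$0\le p\eta+p(q-p)\,\mathbb E\Big\{\frac1{b(b+p)}\Big\}-\mathbb E\{\mathcal P(g)\}\le(1+p\eta)\,\varepsilon .\tag{16}$$
Since $\eta\ge1/\rho_1$, this proves (a) after enlarging $C$.

For (b), by (10) and (16) it suffices to take $g=u_i$ and show that
$$\mathbb E\Big\{\frac{\rho_i^2}{b(b+p)}\Big\}\to1 .$$
By (6), $\mathbb E\{b/\rho_i+\rho_i/b-2\}\le M/\rho_i$, so $b/\rho_i\to1$ in probability. On the event $\kappa_M\ge\rho_M/2$ the integrand is at most $4(d_1/d_M)^4$, because $b>\kappa_M$. By (15), the complementary event contributes at most $\rho_i^22^{\rho_M/2}\varepsilon$, which tends to zero. Bounded convergence completes the proof. ∎

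Thus, for each of the two modes, (2) is exact to all orders in $\sigma_w$ if and only if $N_T=N_R$.

### D. Comparison of the Three Variants

Following [1], put $t_{{\rm r},k}=K^-\bar g_{\rm r}(x_k)$ and $t_{{\rm t},k}=(K^-)^\dagger\bar g_{\rm t}^*(x_k)$. Suppose $N_R\ge N_T$; the other case is symmetric. At every SNR,
$$\mathbb E\{\mathcal P_{\rm r}(x_k)\}\le p\,\sigma_w^2\|t_{{\rm r},k}\|^2,\qquad \mathbb E\{\mathcal P_{\rm t}(x_k)\}\le\sqrt{pq}\;\sigma_w^2\|t_{{\rm t},k}\|^2,\tag{17}$$
and the sum of the two bounds applies to $\mathcal P_{\rm tr}(x_k)$.

If $N_R>N_T$, (14) shows that the Tx mean exceeds its 1st-order value $q\sigma_w^2\|t_{{\rm t},k}\|^2$ at all sufficiently high SNRs. If $N_R=N_T$, the 1st-order means of all three variants are upper bounds with relative error at most $\varepsilon$.

In the Born model $T=\operatorname{diag}(\tau)$, we have $K^-g_{\rm r}(x_k)=(G_{\rm t}^T)^-e_k/\tau_k$. Let $D_k$ be the distance from $g_{\rm t}(x_k)$ to the span of the other Tx Green vectors. The first bound in (17) then reads
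$$\mathbb E\{\mathcal P_{\rm r}(x_k)\}\le\frac{(N_R-M)\,\sigma_w^2}{|\tau_k|^2\,\|g_{\rm r}(x_k)\|^2\,D_k^2}.$$
The strengths of the other scatterers do not appear. The bound holds even when they lie far below the noise floor.

## IV. Examples

First, take the setup simulated in [1], with $N_T=11$, $N_R=17$ and $M=2$. At every SNR, the Rx mean is at most $(1+9\eta)/(1+15\eta)$ times its 1st-order value. The Tx mean exceeds its 1st-order value at high SNR, but never by a factor greater than $\sqrt{15/9}\approx1.29$.

Secondly, the case $N_T=N_R=2$, $M=1$ can be solved directly, which gives a check independent of the two lemmas. Take $\sigma_w=1$, $K=\sqrt\rho\,e_1e_1^T$ and $g=e_1$. By [11], the law of $H=K_nK_n^\dagger$ is a Poisson($\rho$) mixture over $\kappa$ of densities proportional to $H_{11}^\kappa e^{-\operatorname{Tr}H}$.

Write $2H/\operatorname{Tr}H=I+\sum_{i=1}^3y_i\Sigma_i$, where the $\Sigma_i$ are the Pauli matrices. Given $\kappa$, the vector $y$ has density proportional to $(1+y_3)^\kappa$ on the unit ball, and $\mathcal P=(1-y_3/\|y\|)/2$. The slice $y_3=z$ has area $\pi(1-z^2)$, and the integral of $\mathcal P$ over it is $\frac\pi2[(1-z)^2-4\min\{z,0\}^2]$. Integrating in $z$, with $b=\kappa+1$, gives
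$$\mathbb E\{\mathcal P\mid\kappa\}=\frac{1-2^{-b}}b,\qquad \mathbb E\{\mathcal P\}=\frac{1-e^{-\rho/2}}\rho .$$
This agrees with (9) and (13). It also shows that the exponent $\rho_M/2$ in Theorem 2 cannot be improved in general.

The same example shows that (11) does not extend to stochastic domination by the chi-square law. The event $\mathcal P>x$ is a cone of solid angle $4\pi(1-x)$. Using $1+y_3\ge1-\|y\|$ on this cone gives
$$\Pr\{\mathcal P>x\}\ge2(1-x)\,\frac{e^{-\rho/2}-e^{-\rho}}{\rho}.$$
For $1/2<x<1$ and large $\rho$, this exceeds the chi-square tail $e^{-\rho x}$.

## V. Conclusions

In i.i.d. circular complex Gaussian noise with known rank, the 1st-order mean of the TR-MUSIC null spectrum gives a guarantee at every SNR. It bounds the true mean for the larger array, and it does so for the smaller array after multiplication by an explicit factor. For equal arrays it is accurate up to an exponentially small term. The proofs use complex Gaussian noise in an essential way and concern the mean only. Sharp finite-SNR bounds on the variance, and hence on the stability measure of [1], are not obtained here.

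## Appendix A: Proof of Lemma 1

We use a vector-valued form of James's expansion [11]. Diagonalizing invariant operators on a multiplicity-free space is a standard device; see, e.g., [16].

By scaling and unitary invariance, we may take $\sigma_w=1$ and $u_i=e_i$, $v_i=e_i$. Then $g$ and $t\triangleq K^-g$ are supported on the first $M$ coordinates. Put $Z=K_n^\dagger$ and
$$\zeta(Z)\triangleq\exp\big(\operatorname{Tr}(ZK)-\|K\|_F^2/2\big).$$
The law of $Z$ is $|\zeta|^2d\gamma$. Hence $\zeta g$ is a unit vector of $\mathcal F\otimes\mathbb C^m$, and
$$\mathbb E\{\mathcal P(g)\}=\langle\zeta g,\widetilde P\,\zeta g\rangle ,$$
where the inner product is that of $L^2(\gamma)$.

*Step 1: the random pair.* Let the group act on $\mathcal F\otimes\mathbb C^m$ by $\Psi(Z)\mapsto U\Psi(V^\dagger ZU)$. By (R2), $\mathcal F_\kappa\otimes\mathbb C^m$ splits into irreducible spaces $\mathcal F_{\kappa,r}$ of $U(m)$-type $\kappa+e_r$. These are pairwise inequivalent, since the $U(n)$-type determines $\kappa$ and the $U(m)$-type then determines $r$.

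The form $\langle\Psi,\widetilde P\Psi'\rangle$ is invariant. By Schur's lemma, it makes distinct summands orthogonal, and on each summand it equals the inner product times a number in $[0,1]$.

Define $\Pr\{\kappa,r\}$ as the squared norm of the component of $\zeta g$ in $\mathcal F_{\kappa,r}$. Every term in the power series of $\zeta g$ has a $U(m)$-weight supported on the first $M$ coordinates. By dominance, such a weight occurs in $V_{\kappa+e_r}$ only if $\kappa+e_r$ has at most $M$ parts. So only admissible pairs have positive probability.

The component of $\zeta$ in $\mathcal F_\kappa$ is
$$\zeta_\kappa=e^{-\|K\|_F^2/2}\,s_\kappa(ZK)/h_\kappa ,$$
and the reproducing property gives (7). To prove (5), it remains to identify the number attached to $\mathcal F_{\kappa,r}$ with $c(\kappa,r)$. This is done in Steps 2 and 3.

*Step 2: multiplication by $Z$.* Let $A\Psi\triangleq Z\Psi$ and $\partial_{ji}\triangleq\partial/\partial Z_{ji}$. In $\mathcal F$, the adjoint of multiplication by $Z_{ji}$ is $\partial_{ji}$. Thus, on polynomials,
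$$(A^\dagger A\Psi)_i=\sum_j\partial_{ji}(Z\Psi)_j=n\Psi_i+\sum_lL_{li}\Psi_l,\qquad L_{li}\triangleq\sum_jZ_{jl}\partial_{ji}.\tag{18}$$
The $L_{li}$ represent the matrix units of $\mathfrak{gl}_m$ on $\mathcal F$. The last sum in (18) is therefore half the difference between the Casimir of the tensor product and the Casimirs of its two factors. By (R2), it acts on $\mathcal F_{\kappa,r}$ as $\kappa_r-r+1$. Hence
$$A^\dagger A=b+q\quad\text{on }\mathcal F_{\kappa,r}.\tag{19}$$
Summing over degrees gives
$$\mathbb E\{b\}+q=\|Z\zeta g\|^2=\mathbb E\{\|K_n^\dagger g\|^2\}=\|K^\dagger g\|^2+n ,$$
which is the first formula in (6).

Each map $\Psi\mapsto(Z\Psi)_j$ commutes with $U(m)$. It therefore sends $\mathcal F_{\kappa,r}$ into $\mathcal F_{\kappa+e_r}$.

*Step 3: integration by parts.* Regard $f$ as a function of $Z$ through the eigenvalues of $Z^\dagger Z$. By Schur's lemma, the form $\langle\cdot,f\,\cdot\rangle$ is a multiple of the inner product on $\mathcal F_\kappa$. Taking the trace with the reproducing kernel shows that the multiple is $\varphi_{m,n}(\kappa)$.

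Let $R=\sum_{i\le M}\lambda_i^{-1}\tilde u_i\tilde u_i^\dagger$, where the $\tilde u_i$ are the leading unit eigenvectors of $Z^\dagger Z$. Almost everywhere, $\partial_{ji}f=(RZ^\dagger)_{ij}$ and $RZ^\dagger Z=I-\widetilde P$. So
$$\Psi^\dagger(I-\widetilde P)\Psi=\sum_{i,j}\Psi_i^*\,(\partial_{ji}f)\,(Z\Psi)_j .$$

We now apply $\int\partial_{ji}X\,d\gamma=\int Z_{ji}^*X\,d\gamma$ with $X=f\,\Psi_i^*(Z\Psi)_j$. This is legitimate for two reasons. First, $f$ is locally Lipschitz off the complex variety $\{\operatorname{rank}Z<M\}$, which almost every real coordinate line avoids. Secondly, $f$ and $|\nabla f|\le C\lambda_M^{-1/2}$ are integrable against polynomials, by (R1).

For $\Psi\in\mathcal F_{\kappa,r}$, Step 2 then gives
$$\begin{aligned}\langle\Psi,(I-\widetilde P)\Psi\rangle&=\langle A\Psi,fA\Psi\rangle-\langle\Psi,fA^\dagger A\Psi\rangle\\&=(b+q)\big[\varphi_{m,n}(\kappa+e_r)-\varphi_{m,n}(\kappa)\big]\|\Psi\|^2 .\end{aligned}$$
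This proves (5) and $0\le c\le1$.

*Step 4: the inverse moment.* Let $Z_0$ be the leading $M\times M$ block of $Z$. Consider the subspace of $\mathbb C^M$-valued functions of $Z_0$ alone, which contains $\zeta g$. Let $A_0$ be multiplication by $Z_0$ on this subspace. It is injective, and (18) shows that $A^\dagger A-q$ restricts to $A_0^\dagger A_0$.

Differentiating $\zeta$ gives $A_0^\dagger(\zeta t)=\zeta Kt=\zeta g$. Working degree by degree, where all spaces are finite-dimensional, we get from (19)
$$\mathbb E\{1/b\}=\big\langle\zeta t,\;A_0(A_0^\dagger A_0)^{-1}A_0^\dagger\,\zeta t\big\rangle .$$
This is the squared norm of the projection of $\zeta t$ onto the closure of the range of $A_0$. It is at most $\|t\|^2=\eta$.

If $\kappa_M\ge1$, then $\zeta_\kappa$ is a polynomial in $Z_0$ divisible by $\det Z_0$. Since $(\det Z_0)I=Z_0\operatorname{adj}Z_0$, the function $\zeta_\kappa t$ lies in the range of $A_0$. These are orthogonal components of $\zeta t$, so the projection has squared norm at least $\eta\Pr\{\kappa_M\ge1\}$. This completes (6). ∎

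## Appendix B: Proof of Lemma 2

By (4) and (8), the left inequality in (9) is equivalent to
$$\varphi_{m,n}(\kappa+e_r)-\varphi_{m,n}(\kappa)\ge\frac1{b+p}+\frac1{b+q}-\frac1b ,\tag{20}$$
and $F(b)-c(\kappa,r)$ is $b+q$ times the difference of the two sides. Both sides of (20) are symmetric in $(m,n)$. In studying their difference we may thus assume $N=m\le n$. We also allow $m=M$, to start an induction.

For real $a_1>\dots>a_N>0$, consider the probability density
$$\frac{\det[\lambda_i^{a_j-1}]\,\Delta(\lambda)\,e^{-\sum_i\lambda_i}}{\Delta(a)\prod_j\Gamma(a_j)},\qquad\lambda_1>\dots>\lambda_N>0,\tag{21}$$
and let $\Phi(a)$ be the mean of $f$ under it. Let $\xi_j$ be independent Gamma($a_j$) variables. Expanding the determinant gives
$$\Phi(a)=\mathbb E\{f(\xi)\Delta(\xi)\}/\Delta(a).\tag{22}$$
The normalization in (21) follows in the same way from
$$\mathbb E\{\Delta(\xi)\}=\det[\mathbb E\{\xi_j^{N-i}\}]=\Delta(a).$$
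Differentiating this identity in $a_i$ gives
$$\frac{\mathbb E\{\Delta(\xi)\log\xi_i\}}{\Delta(a)}=\psi(a_i)+\sum_{j\ne i}\frac1{a_i-a_j}.\tag{23}$$
In particular, $\sum_{i\le N}\log\lambda_i$ has mean $\sum_j\psi(a_j)$ under (21).

By (R1) and the determinant formula for $s_\kappa$,
$$\varphi_{m,n}(\kappa)=\Phi(a)\quad\text{for}\quad a_j=\kappa_j+n-j+1.\tag{24}$$
For this choice, $a_r=b+q$. For general $a$ such that $a$ and $a+e_r$ are both positive and strictly decreasing, set
$$\delta(a)\triangleq\Phi(a+e_r)-\Phi(a)-1/a_r .$$

*Step 1: a last-passage formula for $\Phi$.* Limits of the following kind appear in [17], [18]. Let $\ell=N-M\ge1$, and let $w_{js}$ be independent exponential variables of rate $a_j+s$. We claim that, for any ordering of the rows,
$$\mathbb E\{G_\ell(w)\}=\ell\log L+\Phi(a)-\sum_j\psi(a_j)+o(1)\qquad(L\to\infty).\tag{25}$$

Apply (R3) with $x_j=\theta^{a_j}$, $y_s=\theta^s$ and $\theta=e^{-\epsilon}$. The law of $\nu$ does not depend on the order of the rows. By the determinant formula, and up to factors independent of $\nu$, its weights are
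$$\Big|\det\big[\theta^{a_j(\nu_i+N-i)}\big]\,\Delta\big((\theta^{\nu_i+L+1-i})_{i\le N}\big)\Big|\;\prod_{i\le N}\prod_{l=0}^{L-N}\big(\theta^l-\theta^{\nu_i+L+1-i}\big).$$
As functions of $z=\epsilon\nu$, these weights are bounded by $N!\,e^{-a_N\sum_iz_i}$ and converge locally uniformly as $\epsilon\to0$. The geometric array multiplied by $\epsilon$ converges in law to $w$. So the increments $z_i=G_i(w)-G_{i-1}(w)$ have density proportional to
$$\big|\det[e^{-a_jz_i}]\,\Delta(e^{-z})\big|\prod_i(1-e^{-z_i})^{L+1-N},\qquad z_1>\dots>z_N>0 .$$

Put $\lambda_{N+1-i}=Le^{-z_i}$. Then $G_\ell=\ell\log L-\sum_{i>M}\log\lambda_i$. The density of $\lambda$ is proportional to (21), with $e^{-\lambda_i}$ replaced by $(1-\lambda_i/L)_+^{L+1-N}$. This factor tends to $e^{-\lambda_i}$ and is at most $e^{-\lambda_i/2}$ for $L\ge2N$. Dominated convergence proves (25).

*Step 2: monotonicity.* We show that, for $N>M$,
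$$\delta(a+\mathbf 1)\ge\delta(a).\tag{26}$$
The argument is a form of the path-crossing inequality for last passage; cf. [19].

Place the row with parameter $a_r$ last. Obtain $w'$ from $w$ by multiplying entry $s$ of that row by $(a_r+s)/(a_r+1+s)$. Then $w'$ is an array with parameter $a+e_r$, and $w-w'$ is nonnegative and supported on the last row.

Call a path system *restricted* if $\pi_i(1)=i$ for all $i$, and let $G_\ell^\circ$ be the maximum over restricted systems. Such a system covers exactly the first $\ell<N$ cells of column $0$, where $w$ and $w'$ agree. Apart from these cells, $G_\ell^\circ$ is the last-passage value of the array with column $0$ deleted. Deleting that column replaces $a$ by $a+\mathbf 1$ and $L$ by $L-1$. By (25) and $\psi(x+1)-\psi(x)=1/x$,
$$\mathbb E\{G_\ell(w)-G_\ell(w')\}\to-\delta(a),\qquad \mathbb E\{G^\circ_\ell(w)-G^\circ_\ell(w')\}\to-\delta(a+\mathbf 1).\tag{27}$$

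Let $\pi$ attain $G_\ell(w')$ and let $\pi^\circ$ attain $G_\ell^\circ(w)$. Their pointwise maximum $\pi^\vee$ and minimum $\pi^\wedge$ satisfy (3), and $\pi^\wedge$ is restricted. Write $w(\pi)$ for the weight covered by $\pi$. If $S_s$ denotes the partial sums down column $s$ of $w'$, then
$$w'(\pi)=\sum_{i,s}\big[S_s(\pi_i(s+1))-S_s(\pi_i(s)-1)\big].$$
This is a sum of functions of single coordinates of $\pi$. Hence
$$w'(\pi^\vee)+w'(\pi^\wedge)=w'(\pi)+w'(\pi^\circ).$$

A system covers cell $(N,s)$ exactly when $\pi_\ell(s+1)=N$. So $\pi^\vee$ covers every last-row cell that $\pi^\circ$ covers, and $(w-w')(\pi^\vee)\ge(w-w')(\pi^\circ)$. Therefore
$$G_\ell(w)+G_\ell^\circ(w')\ge w(\pi^\vee)+w'(\pi^\wedge)\ge w'(\pi)+w(\pi^\circ)=G_\ell(w')+G_\ell^\circ(w).$$
Together with (27), this proves (26).

*Step 3: induction on the smaller dimension.* For $a$ as in (24), inequality (20) reads
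$$\delta(a)\ge\frac1{b+p}-\frac1b .$$
If $m=M$, both sides vanish by (23).

Let $m>M$, so that $a_N=n-m+1$. Put $a'=(\kappa_j+m-j+1)_{j<m}$, which is the parameter (24) for the sizes $(m-1,m)$. Applying (26) $n-m+1$ times gives, for $\epsilon>0$,
$$\delta(a+\epsilon\mathbf 1)\ge\delta\big(a'-\mathbf 1+\epsilon\mathbf 1,\ \epsilon\big).\tag{28}$$

We let $\epsilon\to0$ in the representation (22). The integrand stays bounded in $L^2$, because $\sum_{i\le M}\log\xi_i\le f(\xi)\le\sum_j\xi_j$. The left side of (28) thus tends to $\delta(a)$.

On the right side, $\xi_N\to0$ in law. In the limit, $f$ depends only on the other coordinates, and $\Delta(\xi)$ becomes $\Delta(\xi_1,\dots,\xi_{N-1})\prod_{j<N}\xi_j$. The denominator in (22) tends to $\Delta(a')\prod_{j<N}(a_j'-1)$. Each factor $\xi_j/(a_j'-1)$ turns a Gamma($a_j'-1$) density into a Gamma($a_j'$) density. Hence
$$\Phi(a'-\mathbf 1+\epsilon\mathbf 1,\epsilon)\to\Phi(a'),$$
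and likewise with $a'+e_r$ in place of $a'$. Since $a_r'-1=b+p-1$, (28) yields
$$\delta(a)\ge\varphi_{m-1,m}(\kappa+e_r)-\varphi_{m-1,m}(\kappa)-\frac1{b+p-1}\ge\frac1{b+p}-\frac1b .$$
The last step is the induction hypothesis (20) for the sizes $(m-1,m)$. This proves (20).

*Step 4: the remainder.* Define $\Phi_0$ by replacing $f(\xi)$ in (22) with $\sum_{i\le M}\log\xi_i$. By (23),
$$\Phi_0(a)=\sum_{i\le M}\psi(a_i)+\sum_{i\le M<j}\frac1{a_i-a_j}.$$
For $a$ as in (24), the differences $a_r-a_j$ with $j>M$ are $b,\dots,b+p-1$. So $\Phi_0(a+e_r)-\Phi_0(a)$ telescopes to exactly the right side of (20). It remains to bound $|\Phi-\Phi_0|$ at $a$ and at $a+e_r$.

We have $\Delta(a)\ge1$, $|\Delta(\xi)|\le\prod_l(1+\xi_l)^N$ and
$$0\le f(\xi)-\sum_{i\le M}\log\xi_i\le\sum_{i\le M<j}\log^+\frac{\xi_j}{\xi_i}\le\sum_{i\le M<j}\sqrt{\xi_j/\xi_i}\;1_{\{\xi_j>\xi_i\}} .$$
Fix $i\le M<j$. Since $1\le a_j\le n$, integration over $\xi_j>\xi_i$ leaves at most $C\xi_i^{-1/2}(1+\xi_i)^Ce^{-\xi_i}$. The mean of this under Gamma($a_i$) is at most $Ca_i^C2^{-a_i}$, and $a_i\ge\kappa_M$. The remaining coordinates contribute moments of size at most $C(1+|\kappa|)^C$. Therefore
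$$|\Phi(a)-\Phi_0(a)|\le C(1+|\kappa|)^C2^{-\kappa_M},$$
and the same holds at $a+e_r$. Since $b+q\le C(1+|\kappa|)$ for either ordering of $m$ and $n$, the right inequality in (9) follows. ∎
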